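# The number of deterministic stages needed to approach the optimal sequential test with non-iid data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two simple hypotheses are tested using possibly dependent observations, collected in stages of deterministic sizes. The smallest number of stages is determined for which the expected sample size under each hypothesis lies within a given tolerance of the optimum over all sequential tests, as the error probabilities go to zero. For tolerances of larger order than the fluctuations of the SPRT, this number is given exactly by a scalar recursion, up to an arbitrarily small relative change in the tolerances. For smaller tolerances, it is asymptotic to a quantization integral plus two iterated-logarithm counts. As corollaries, the best performance of $K$-stage tests is obtained to first order for all decay rates of the error probabilities, a second-order trade-off between the two hypotheses is identified with sharp constants, and the number of stages required for a bounded loss is found up to a constant factor. The assumptions are verified for iid data, first-order autoregressions and finite-state Markov chains.

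## 1. Introduction

Wald's sequential probability ratio test (SPRT) minimizes the expected sample size under both of two simple hypotheses for iid data [12], but it inspects the data after every observation. A *multistage* test inspects them only a few times. When these times are fixed in advance, it is natural to ask how many are needed to come within a given distance of the optimum.

For fixed error probabilities, such designs have been optimized numerically; see, e.g., [2, 5]. For small error probabilities $\alpha,\beta$, write $a=|\log\alpha|$ and $b=|\log\beta|$. Lorden [11] proved that three deterministic stages attain both optimal expected sample sizes to first order when the data are iid and $a\asymp b$. Xing and Fellouris [13, Theorem 4.3] extended this to dependent data under a large deviation assumption. With $a\ge b$, their 3-stage test is asymptotically optimal when $a\lesssim b^{p}$, and their 4-stage test when $a\lesssim b/\beta^{p}$, for some constant $p$. In [14] they removed the rate restriction by allowing up to order $a/b$ stages. Tests with adaptive stage sizes are analyzed in [1], and error exponents of two-phase tests in [10]. The guarantees in [13, 14] are first-order results for particular designs, and they leave open what a given number of stages can achieve.

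In this work we compute the least number of deterministic stages, $K^*(r)$, with which the optimal expected sample sizes can be exceeded by at most $r_0$ and $r_1$. Theorem 4.1 identifies it with the number of steps of an explicit recursion, with no error in the number of stages. For tolerances at least proportional to the optimal sample sizes, it needs only the assumptions of [13]. It then gives the best first-order performance for every $K\ge3$ and all decay rates, including those for which asymptotic optimality is impossible. Under a moderate deviation assumption, the same theorem gives sharp second-order terms.

Theorem 4.2 treats tolerances that may diverge arbitrarily slowly. Let $s_0\asymp\sqrt b$ and $s_1\asymp\sqrt a$ be the asymptotic standard deviations of the sample size of the SPRT. When the ratio of the two optimal sample sizes stays away from 1 and $r_i=O(s_i)$, the result reads

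$$K^*(r)\sim\sqrt{2\pi}\Big(\frac{s_0}{r_0}+\frac{s_1}{r_1}\Big)+\log^*a+\log^*b .$$

In both theorems the tolerances satisfy $r_0\gg\alpha b$ and $r_1\gg\beta a$. This is automatic for first-order tolerances, and for all diverging tolerances unless one of $a,b$ is exponentially large in the other.

Several ingredients come from earlier work. Chaining fixed-sample-size tests through a union bound is the construction of [11, 13, 14]. The exponents in our recursion form Hoeffding's trade-off curve [6]. Nested logarithms like those of Corollary 4.2 appear in the achievability bounds of Yavas, Kostina and Effros [15] for feedback codes with few decoding times. Placing inspections with intensity proportional to the square root of a density is classical in inspection scheduling [9] and quantization [4].

Section 2 formulates the problem and Section 3 describes two families of tests. Section 4 contains the main results. Sections 5 and 6 give sufficient conditions and examples, and Section 7 concludes. The results of Section 4 are proved in Appendices A–C.

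Limits are taken along an arbitrary sequence with $\alpha,\beta\to0$, and "eventually" refers to that sequence. Positive constants $c,C$ may change from line to line and do not depend on $\alpha,\beta$. We write $x\ll y$ for $x/y\to0$, $x\lesssim y$ for $\limsup x/y\le1$, and $x\asymp y$ for $c\le x/y\le C$. The $j$-fold logarithm is $\log_j$, with $\log_0y=y$, and $\log^*y\equiv\min\{j\ge0:\log_jy\le1\}$. The standard normal distribution function is $\Phi$.

## 2. Problem formulation

Let $X_1,X_2,\dots$ be random elements with distribution $\mathsf P_i$ under hypothesis $H_i$, $i\in\{0,1\}$, and let $\mathcal F_n\equiv\sigma(X_1,\dots,X_n)$. We assume that $\mathsf P_0$ and $\mathsf P_1$ are equivalent on every $\mathcal F_n$, and set

$$\Lambda_n\equiv\log\frac{d\mathsf P_1}{d\mathsf P_0}(\mathcal F_n),\qquad \Lambda_n^0\equiv\Lambda_n,\qquad\Lambda_n^1\equiv-\Lambda_n .$$

Thus small values of $\Lambda^i_n$ favor $H_i$.

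### 2.1 Tests

A test is a pair $\chi=(\tau,d)$, where $\tau\ge1$ is an almost surely finite stopping time and $d\in\{0,1\}$ is $\mathcal F_\tau$-measurable. It is a *$K$-stage test* if $\tau$ takes values in a deterministic set of at most $K$ integers, called its *looks*. With $\alpha_0\equiv\alpha$ and $\alpha_1\equiv\beta$, let

$$\mathcal C(\alpha,\beta)\equiv\{\chi:\mathsf P_i(d\ne i)\le\alpha_i,\ i=0,1\},\qquad \mathcal L_i\equiv\inf_{\chi\in\mathcal C(\alpha,\beta)}\mathsf E_i[\tau].$$

### 2.2 The fixed-sample-size test

For $\gamma\in(0,1)$, let $A_i(n,\gamma)\equiv\{\Lambda_n^i<\kappa\}$, where $\kappa$ is the largest number such that $\mathsf P_{1-i}(\Lambda^i_n<\kappa)\le\gamma$. This is the Neyman–Pearson region for selecting $H_i$ at level $\gamma$. We set $A_i(n,0)\equiv\emptyset$.

### 2.3 Goals

The *excess* of a test under $\mathsf P_i$ is $R_i\equiv\mathsf E_i[\tau]-\mathcal L_i$. Given tolerances $r=(r_0,r_1)$, which may depend on $\alpha,\beta$, we seek

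$$K^*(r)\equiv\min\{K:\text{ some $K$-stage test in }\mathcal C(\alpha,\beta)\text{ has }R_0\le r_0\text{ and }R_1\le r_1\}.$$

## 3. The multistage tests

### 3.1 The repeated Neyman–Pearson test

Given looks $n_1\le\dots\le n_K$ and levels $\gamma_{i,k}$, put $A_{i,k}\equiv A_i(n_k,\gamma_{i,k})$. At look $k<K$, the test $\tilde\chi=(\tilde\tau,\tilde d)$ stops and selects $H_i$ if $A_{i,k}$ occurs, with ties broken arbitrarily. At look $K$ it selects $H_1$ on $A_{1,K}$ and $H_0$ otherwise. By the union bound,

$$\mathsf P_0(\tilde d=1)\le\sum_{k\le K}\gamma_{1,k},\qquad \mathsf P_1(\tilde d=0)\le\sum_{k<K}\gamma_{0,k}+\mathsf P_1(A_{1,K}^c).\tag{3.1}$$

Moreover, for every $l\le K$,

$$\mathsf E_i[\tilde\tau]\le n_l+\sum_{k=l}^{K-1}(n_{k+1}-n_k)\,\mathsf P_i(A_{i,k}^c).\tag{3.2}$$

### 3.2 The delayed SPRT

Let

$$\sigma_i\equiv\inf\{n:\Lambda^i_n\le-y_i\},\qquad y_i\equiv\log(2/\alpha_{1-i}).$$

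Wald's likelihood ratio identity gives $\mathsf P_{1-i}(\sigma_i<\infty)\le\alpha_{1-i}/2$.

Take an integer $\bar N$ and a locally finite set $G\subset\mathbb R$ that is unbounded above. The looks of $\hat\chi=(\hat\tau,\hat d)$ are $\bar N$ and the integer parts of the points of $G\cap[1,\bar N)$. It stops at the first look $n\ge\sigma_0\wedge\sigma_1$ and selects the hypothesis whose $\sigma_i$ came first. If $\sigma_0\wedge\sigma_1>\bar N$, it stops at $\bar N$ and selects $H_1$ exactly on $A_1(\bar N,\alpha/2)$. Therefore

$$\mathsf P_0(\hat d=1)\le\alpha,\qquad\mathsf P_1(\hat d=0)\le\beta/2+\mathsf P_1\big(A_1(\bar N,\alpha/2)^c\big),\tag{3.3}$$

and, on $\{\sigma_i<\infty\}$,

$$\hat\tau\le\sigma_i+\Delta(\sigma_i),\qquad\text{where }\ \Delta(t)\equiv\min\{t'-t:t'\in G,\ t'\ge t\}.\tag{3.4}$$

## 4. Asymptotic analysis

### 4.1 Assumptions on the testing problem

The first assumption is that of [13, Theorem 4.3].

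**(A1)** There are $I_0,I_1>0$ such that $\Lambda^i_n/n\to-I_i$ almost surely under $\mathsf P_i$. There are continuous convex functions $\psi_0,\psi_1$ on $[-I_0,I_1]$, strictly increasing and strictly decreasing respectively, with $\psi_0(-I_0)=\psi_1(I_1)=0$, such that for $\kappa\in(-I_0,I_1)$,

$$\tfrac1n\log\mathsf P_0(\Lambda_n>n\kappa)\to-\psi_0(\kappa),\qquad\tfrac1n\log\mathsf P_1(\Lambda_n\le n\kappa)\to-\psi_1(\kappa).$$

The other two are used only for results beyond the first order. They concern $W_{i,n}\equiv\Lambda^i_n+nI_i$, for both values of $i$.

**(A2)** $\mathsf E_i[W_{i,n}^2]=O(n)$, and there is $V_i>0$ such that

$$\log\mathsf P_i(W_{i,n}>y)\sim-\frac{y^2}{2nV_i}\qquad\text{whenever }\sqrt n\ll y\ll n .$$

**(A3)** $\mathsf E_i|W_{i,n}|^3=O(n^{3/2})$, $\ \sup_z|\mathsf P_i(W_{i,n}\le z\sqrt{nV_i})-\Phi(z)|=O(n^{-1/2})$, and

$$\mathsf E_i\big[e^{(\Lambda^i_{k+n}-\Lambda^i_k)/2}\,\big|\,\mathcal F_k\big]\le Ce^{-cn}\qquad\text{a.s., for all }k,n.\tag{4.1}$$

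We set

$$m_0\equiv b/I_0,\qquad m_1\equiv a/I_1,\qquad s_i\equiv\sqrt{V_im_i}/I_i .$$

By continuity, strict and weak inequalities can be interchanged in (A1), so the assumptions are symmetric in the two hypotheses. We label the hypotheses so that $m_0\le m_1$.

### 4.2 Asymptotic analysis for the fixed-sample-size test

Let $x_i(t)\equiv0$ for $t\le m_i$, and for $t>m_i$ let

$$x_0(t)\equiv t\,\psi_0\big(\psi_1^{-1}(b/t)\big),\qquad x_1(t)\equiv t\,\psi_1\big(\psi_0^{-1}(a/t)\big).$$

Let $N\equiv a/\psi_0(\kappa)=b/\psi_1(\kappa)$, where $\kappa$ solves $\psi_0(\kappa)/\psi_1(\kappa)=a/b$. To first order, $N$ is the size of the best fixed-sample-size test.

**Lemma 4.1.** *Under (A1), these quantities are well defined and the following hold.*

*(i) $x_i(t)=m_ih_i(t/m_i)$ for a fixed convex function $h_i$ that vanishes on $[0,1]$, is positive on $(1,\infty)$ and satisfies $h_i(v)\le Cv$. In particular,*

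$$x_i(m_i+\lambda u)\ge\lambda\,x_i(m_i+u),\qquad\lambda\ge1,\ u\ge0.\tag{4.2}$$

*(ii) $x_i(N)=|\log\alpha_i|$ and $m_1<N\le Cm_1$. If $a\gg b$, then $N\sim m_1$.*

*(iii) If also (A2) holds, then $x_i(m_i+u)\sim u^2/(2s_i^2)$ as $u/m_i\downarrow0$, and $x_i(m_i+u)\asymp u\wedge(u^2/m_i)$ uniformly in $u>0$. Moreover, $N-m_1\asymp s_1\sqrt b$.*

We call a positive function $u$ of $(\alpha,\beta)$ *$i$-large* if $\liminf u/m_i>0$, or if (A2) holds and $u\gg s_i$. In either case $x_i(m_i+u)\to\infty$.

**Lemma 4.2.** *Assume (A1) and let $u$ be $i$-large. Uniformly over integers $n\ge m_i+u$, with $x\equiv x_i(n)$:*

*(i) $\mathsf P_i\big(A_i(n,\alpha_{1-i}/x^2)^c\big)\le e^{-(1-o(1))x}$.*

*(ii) $\mathsf P_i(\Gamma^c)\ge e^{-(1+o(1))x}$ for all $\Gamma\in\mathcal F_n$ with $\mathsf P_{1-i}(\Gamma)\le\alpha_{1-i}$.*

*Proofs.* Appendix A.

### 4.3 Asymptotic analysis for multistage tests

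#### 4.3.1 The exact number of stages

Define

$$g_i(t)\equiv m_i+r_i\,e^{x_i(t)},\qquad g\equiv g_0\wedge g_1,$$

and

$$t_0\equiv0,\qquad t_{k+1}\equiv N\wedge g(t_k),\qquad k(r)\equiv\min\{k:t_k=N\}.\tag{4.3}$$

The idea is that, under $\mathsf P_i$, sampling continues past a look at $t<N$ with probability at least about $e^{-x_i(t)}$. The tolerance $r_i$ then allows the next look to be no later than $g_i(t)$.

For $\delta\in(0,1/3]$, we design $\tilde\chi$ with $K=k(r)$ and

$$n_k=\lceil t_k+\delta w(t_k)\rceil,\qquad w(t)\equiv\min_{j}\{r_j+|t-m_j|\}.\tag{4.4}$$

The levels are $\gamma_{i,k}=\alpha_{1-i}/x_i(n_k)^2$ if $t_k\ge m_i$, and $\gamma_{i,k}=0$ otherwise.

**Theorem 4.1.** *Suppose that one of the following holds:*

*(I) (A1) holds and $\liminf r_i/m_i>0$ for $i=0,1$;*

*(II) (A1)–(A2) hold and $r_i\gg s_i+\alpha_im_i$ for $i=0,1$.*

*Then, for every $\epsilon\in(0,1)$, eventually*

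$$K^*\big((1+\epsilon)r\big)\ \le\ k(r)\ \le\ K^*\big((1-\epsilon)r\big).$$

*The first inequality is achieved by $\tilde\chi$ with $\delta=\epsilon/3$.*

*Proof.* Appendix B.

The number $k(r)$ need not be bounded. Solving the recursion for a fixed number of stages gives two corollaries.

**Corollary 4.1.** *Assume (A1). Fix $K\ge3$, or $K=2$ if $a\gg b$, and let $\nu>m_0$ solve $x_0(\nu)=\log_{K-1}a$. Then every $K$-stage test in $\mathcal C(\alpha,\beta)$ has $\mathsf E_0[\tau]\gtrsim\nu$, and there is one with*

$$\mathsf E_0[\tau]\sim\nu\qquad\text{and}\qquad\mathsf E_1[\tau]\sim\mathcal L_1.$$

For the second, put $\rho_{0,0}\equiv m_1-m_0$, $\rho_{1,0}\equiv N-m_1$, and

$$\rho_{0,j}\equiv s_0\sqrt{\log_j(a^2/b)},\qquad\rho_{1,j}\equiv s_1\sqrt{\log_jb},\qquad j\ge1 .$$

**Corollary 4.2.** *Assume (A1)–(A2), $\liminf m_1/m_0>1$ and $\log a\ll b$. Fix $K\ge2$.*

*(i) For each $j\in\{0,\dots,K-1\}$ there is a $K$-stage test in $\mathcal C(\alpha,\beta)$ with $R_0\lesssim\rho_{0,j}$ and $R_1\lesssim\rho_{1,K-1-j}$.*

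*(ii) For each $\epsilon>0$, eventually every $K$-stage test in $\mathcal C(\alpha,\beta)$ satisfies $R_0\ge(1-\epsilon)\rho_{0,j}$ and $R_1\ge(1-\epsilon)\rho_{1,K-1-j}$ for some such $j$.*

*Proofs.* Appendix B.

**Remarks.** 1) Both regimes of [13, Theorem 4.3] have $\log a=O(b)$, in which case $\nu\sim\mathcal L_0$ for $K=3$. So the performance obtained there with four stages is attainable with three. In general, $\nu\sim\mathcal L_0$ exactly when $\log_{K-1}a\ll b$. Outside that range, Corollary 4.1 gives the unavoidable loss with its constant.

2) By Corollary 4.2, the Pareto frontier of the two excesses consists asymptotically of $K$ points, one for each way of dividing the interim looks between the hypotheses. The best 3-stage test that is first-order optimal under both has $R_0\sim s_0\sqrt{\log(a^2/b)}$ and $R_1\sim s_1\sqrt{\log b}$. A fourth stage can replace either logarithm by a double logarithm, but not both.

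#### 4.3.2 Small tolerances

Let $f_i$ be the normal density with mean $m_i$ and variance $s_i^2$. Define

$$Q(r)\equiv\inf\Big\{\int p\ :\ p>0,\ \int\frac{f_i}{p}\le2r_i\ \text{ for }i=0,1\Big\},$$

where $p$ ranges over measurable functions on $\mathbb R$ and represents the intensity of the looks. With $D_0\equiv\min\{N,m_1+r_1\}-m_0$ and $D_1\equiv N-m_1$, define also

$$S(r)\equiv\sum_{i=0}^1\Big(\log^*\frac{D_i}{s_i}-\log^*\frac{r_i}{s_i}\Big)^+ .$$

**Theorem 4.2.** *Assume (A1)–(A3) and $r_i\gg1+\alpha_im_i$ for $i=0,1$. If $Q(r)+S(r)\to\infty$, then*

$$K^*(r)\sim Q(r)+S(r),$$

*and this number of stages is achieved by a delayed SPRT.*

*Proof.* Appendix C.

**Remarks.** 1) The remaining case is covered by Theorem 4.1. Indeed, if $S(r)$ is bounded, then $D_1\gg s_1$ forces $r_1\gg s_1$. Next, $D_0\ge D_1\wedge r_1\gg s_0$ forces $r_0\gg s_0$. So (II) holds.

2) Let $Q_i\equiv(\int\sqrt{f_i})^2/(2r_i)=\sqrt{2\pi}\,s_i/r_i$. By the Cauchy–Schwarz inequality, a feasible $p$ satisfies $\int_Bp\ge(\int_B\sqrt{f_i})^2/(2r_i)$ for every interval $B$. The function $\max_i\sqrt{f_i}\,(\int\sqrt{f_i})/(2r_i)$ is feasible. Hence

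$$Q_0\vee Q_1\le Q(r)\le Q_0+Q_1.\tag{4.5}$$

The lower bound is attained when $f_0=f_1$. Splitting $\mathbb R$ at $(m_0+m_1)/2$ shows that $Q(r)\sim Q_0+Q_1$ when $m_1-m_0\gg s_1$.

**Corollary 4.3.** *Assume (A1)–(A3).*

*(i) If $\liminf m_1/m_0>1$ and $1+\alpha_im_i\ll r_i=O(s_i)$ for $i=0,1$, then*

$$K^*(r)\sim\sqrt{2\pi}\,(s_0/r_0+s_1/r_1)+\log^*a+\log^*b .$$

*(ii) Let $\beta a=O(1)$ and $K=K(\alpha,\beta)$. There are $K$-stage tests in $\mathcal C(\alpha,\beta)$ with $R_0\vee R_1=O(1)$ if and only if $\liminf K/\sqrt a>0$.*

*Proof.* Appendix C.

## 5. Sufficient conditions

Conditions for (A1) are given in [13, Section 5]. The following standard arguments handle (A2) and (A3). The second is the quasi-power argument of Hwang [7]. We suppress the index $i$.

**Lemma 5.1.** *Let $V>0$.*

*(i) If $\log\mathsf E[e^{\theta W_n}]\sim nV\theta^2/2$ whenever $n^{-1/2}\ll\theta\ll1$, then the tail condition in (A2) holds.*

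*(ii) Suppose that, uniformly in $n$ and in complex $z$ near $0$,*

$$\mathsf E[e^{zW_n}]=\exp\{nVz^2/2+O(|z|+n|z|^3)\}.\tag{5.1}$$

*Then (A2) and the first two conditions in (A3) hold.*

*Proof.* (i) Put $\theta=y/(nV)$ and $v=y^2/(nV)$. Chernoff's inequality gives $\mathsf P(W_n>y)\le e^{-(1/2-o(1))v}$. Now tilt $\mathsf P$ by $e^{(1+\epsilon)\theta W_n}$. Chernoff's inequality with parameters $\pm\epsilon\theta$ bounds the tilted probability of $W_n\notin(y,(1+2\epsilon)y]$ by $2e^{-(\epsilon^2/2-o(1))v}\to0$. Undoing the tilt gives

$$\log\mathsf P(W_n>y)\ge-\big[(1+\epsilon)(1+2\epsilon)-(1+\epsilon)^2/2+o(1)\big]v,$$

and we let $\epsilon\downarrow0$.

(ii) Real $z$ gives the hypothesis of (i), and $z=\pm n^{-1/2}$ gives the moment bounds. For $|t|\le c\sqrt n$, the characteristic function of $W_n/\sqrt{nV}$ differs from $e^{-t^2/2}$ by at most $C(|t|+|t|^3)e^{-t^2/4}/\sqrt n$. Esseen's smoothing inequality [3, Section XVI.3] bounds the Kolmogorov distance by the integral over that range of this difference divided by $|t|$, plus $C/\sqrt n$. ∎

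## 6. Examples

Assumption (A1) is verified for the three models below in [13, Sections 5.3.1, 7.2 and 7.3]. We check (A2) and (A3) for $i=0$, the other case being symmetric. The left side of (4.1) is the conditional Hellinger affinity of the next $n$ observations. It is therefore enough to bound it by a constant less than 1 for a single $n$, uniformly in the past.

### 6.1 The iid setup

Let the two marginal distributions be distinct, with $V_i\equiv\mathrm{Var}_i(\Lambda_1)<\infty$. Since $\mathsf E_0[e^{\Lambda_1}]=1$, we have $V_0>0$, and dominated convergence gives $\log\mathsf E_0[e^{\theta W_{0,1}}]\sim V_0\theta^2/2$ as $\theta\downarrow0$. So (A2) holds. If also $\mathsf E_i|\Lambda_1|^3<\infty$, then (A3) follows from Rosenthal's inequality, the Berry–Esseen theorem, and the fact that distinct distributions have affinity less than 1.

For a Gaussian mean, $I_0=I_1=I$, $V_i=2I$ and $x_0(t)=(\sqrt{It}-\sqrt b)^2$ for $t\ge m_0$. Corollary 4.1 then says that the smallest attainable ratio $\mathsf E_0[\tau]/\mathcal L_0$ is asymptotic to

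$$\Big(1+\sqrt{(\log_{K-1}a)/b}\,\Big)^2 .$$

### 6.2 A first-order autoregression

Let $X_0=0$ and $X_n=\mu_iX_{n-1}+Y_n$ under $\mathsf P_i$. Here the $Y_n$ are iid standard normal, $|\mu_i|<1$ and $\vartheta\equiv\mu_1-\mu_0\ne0$. For small complex $z$ and $q$, a Gaussian integral gives

$$\mathsf E_0\big[e^{z(\Lambda_n-\Lambda_{n-1})+qX_n^2}\,\big|\,\mathcal F_{n-1}\big]=\frac{e^{F_z(q)X_{n-1}^2}}{\sqrt{1-2q}},\qquad F_z(q)\equiv q\mu_0^2-\frac{z\vartheta^2}2+\frac{(z\vartheta+2q\mu_0)^2}{2(1-2q)} .$$

Since $F_0(0)=0$ and $F_0'(0)=\mu_0^2<1$, the maps $F_z$ are uniform contractions of a small disc, with analytic fixed point $q(z)=O(|z|)$. Let $q_k$ be the iterates started at $q_0=0$. Then

$$\mathsf E_0[e^{z\Lambda_n}]=\prod_{k<n}(1-2q_k)^{-1/2}=\exp\{-\tfrac n2\log(1-2q(z))+O(|z|)\}.$$

Expanding $q(z)$ gives (5.1) with

$$I_0=\frac{\vartheta^2}{2(1-\mu_0^2)},\qquad V_0=2I_0^2+\frac{(\vartheta-2\mu_0I_0)^2}{1-\mu_0^2}>0 .$$

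The geometric mean of the two transition densities from $x$ is $e^{-\vartheta^2x^2/8}$ times a normal density with unit variance. So the two-step affinity is at most $(1+\vartheta^2/4)^{-1/2}$, and (4.1) holds.

### 6.3 A finite-state Markov chain

Let $\Pi_0\neq\Pi_1$ be irreducible transition matrices with the same support, and let the initial state be fixed. Let $\Pi_z$ have entries $\Pi_0(j,k)^{1-z}\Pi_1(j,k)^z$ on that support.

For small $z$, the simple eigenvalue 1 of $\Pi_0$ continues to an analytic eigenvalue $\lambda(z)$, with eigenvector $\mathbf 1+O(|z|)$ [8, Chapter II]. If the chain is periodic, its cyclic structure makes the other eigenvalues near the unit circle simple and equal to $\lambda(z)$ times roots of unity. Hence $\|\Pi_z^n\|\le C|\lambda(z)|^n$ and

$$\mathsf E_0[e^{z\Lambda_n}]=\lambda(z)^n(1+O(|z|)).$$

This is (5.1) with $V_0=\lim\mathrm{Var}_0(\Lambda_n)/n$.

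By Poisson's equation, $W_{0,n}$ is a bounded term plus a martingale whose increments are functions of consecutive states. If $V_0=0$, that martingale vanishes, which gives the contradiction $1=\mathsf E_0[e^{\Lambda_n}]\le Ce^{-nI_0}$. Finally, a row in which $\Pi_0$ and $\Pi_1$ differ can be reached from every state in a bounded number of steps, so (4.1) holds.

## 7. Conclusion

We have determined how many deterministic stages are needed to approach the two optimal expected sample sizes within given tolerances, for iid and for dependent data.

Two ranges are not covered. For bounded tolerances we obtain only the order of the number of stages. When $\beta a\to\infty$ and $r_1=O(\beta a)$, stopping early with the wrong decision saves an amount under $\mathsf P_1$ that is no longer negligible, and our theorems do not apply. It would also be of interest to extend the recursion (4.3) to more than two hypotheses and to statistics other than the likelihood ratio.

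## Appendix A

**Proof of Lemma 4.1.** Take $-I_0<\kappa<\kappa'<I_1$. By strict monotonicity, the event $\{n\kappa<\Lambda_n\le n\kappa'\}$ has exponent $\psi_0(\kappa)$ under $\mathsf P_0$ and $\psi_1(\kappa')$ under $\mathsf P_1$. A change of measure gives $\kappa\le\psi_0(\kappa)-\psi_1(\kappa')\le\kappa'$. By continuity,

$$\psi_0(\kappa)-\psi_1(\kappa)=\kappa\quad\text{on }[-I_0,I_1].\tag{A.1}$$

So $\psi_0$ and $\psi_1$ have ranges $[0,I_1]$ and $[0,I_0]$, and the definitions make sense. In (i) and (iii) we treat $i=0$.

(i) The function $\psi_0\circ\psi_1^{-1}$ is convex, being an increasing convex function of a convex function. Its perspective $h_0(v)=v\,\psi_0(\psi_1^{-1}(I_0/v))$ is therefore convex on $[1,\infty)$. It vanishes at 1, is positive beyond 1 and is at most $I_1v$. Its extension by zero remains convex.

(ii) The identities follow from the definition of $N$. Since $\psi_0(\kappa)<I_1$ and $\psi_0\vee\psi_1\ge\psi_0(0)>0$, we have $m_1<N\le C(a\vee b)\le Cm_1$. If $a\gg b$, then $\kappa\to I_1$.

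(iii) Given $v_j\downarrow0$, choose $n_j\ge(j/v_j)^2$ so large that $-n_j^{-1}\log\mathsf P_0(W_{0,n_j}>n_jv_j)$ is within a factor $1\pm1/j$ of $\psi_0(-I_0+v_j)$. Then (A2) shows that $\psi_0(-I_0+v)\sim v^2/(2V_0)$ as $v\downarrow 0$.

By (A.1), $\psi_1(-I_0+v)=I_0-v+O(v^2)$. Hence $h_0(1+u)\sim I_0^2u^2/(2V_0)$ as $u\downarrow0$, which is the first claim. Together with (i), it gives the second. The last claim follows from the second, because $x_1(N)=b$ and $N\le Cm_1$. ∎

**Proof of Lemma 4.2.** Let $i=0$. It suffices to consider sequences along which $b/n\to\lambda\in[0,I_0]$.

Suppose $\lambda<I_0$ and put $\kappa_*=\psi_1^{-1}(\lambda)$, so that $x/n\to\psi_0(\kappa_*)>0$. For $\kappa\in(-I_0,\kappa_*)$, eventually $\mathsf P_1(\Lambda_n<n\kappa)\le\beta/x^2$. The probability in (i) is then at most $\mathsf P_0(\Lambda_n\ge n\kappa)$, and letting $\kappa\uparrow\kappa_*$ proves (i).

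For $\kappa>\kappa_*$, a change of measure gives

$$\mathsf P_0(\Gamma^c)\ge e^{-n\kappa}\big(\mathsf P_1(\Lambda_n\le n\kappa)-\beta\big).$$

If $\lambda>0$ and $\kappa<I_1$, the right side is $e^{-n(\psi_0(\kappa)+o(1))}$ by (A.1). If $\lambda=0$, it is $e^{-n(\kappa+o(1))}$, and $\kappa_*=I_1=\psi_0(\kappa_*)$. Letting $\kappa\downarrow\kappa_*$ proves (ii).

Suppose $\lambda=I_0$. Then (A2) is in force, $v\equiv n-m_0$ satisfies $\sqrt n\ll v\ll n$, and $x\sim v^2/(2s_0^2)=o(v)$. Since $\Lambda_n+b=W_{0,n}-I_0v$, (A2) gives

$$\log\mathsf P_0(\Lambda_n>-b+o(v))\sim-x .$$

Now (i) follows from $\mathsf P_1(\Lambda_n<-b-2\log x)\le\beta/x^2$. Part (ii) follows from $\mathsf P_0(\Gamma^c)\ge\mathsf P_0(\Lambda_n>-b+2x)-e^{-2x}$. ∎

## Appendix B

In the next two lemmas we assume (I) or (II) of Theorem 4.1.

**Lemma B.1.** *Uniformly over $\mathcal C(\alpha,\beta)$, we have $\mathsf E_i[(m_i-\tau)^+]=o(r_i)$, and $\mathsf P_i(\tau\le m_i-u)\to0$ for every $i$-large $u$.*

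*Proof.* Let $n<m_i$ and $v=I_i(m_i-n)/2$. Let $\Gamma\in\mathcal F_n$ satisfy $\mathsf P_{1-i}(\Gamma)\le\alpha_{1-i}=e^{-I_im_i}$. On $\{W_{i,n}>-v\}$ we have $\Lambda_n^i>-I_im_i+v$, so

$$\mathsf P_i(\Gamma)\le\mathsf P_i(W_{i,n}\le-v)+e^{-v}.\tag{B.1}$$

Apply this to $\Gamma=\{\tau\le n,d=i\}$. Under (A1) it gives $\mathsf P_i(\tau\le(1-\epsilon)m_i)\to0$ for each $\epsilon>0$, and so $\mathsf E_i[(m_i-\tau)^+]=o(m_i)$. Under (A2), Chebyshev's inequality gives $\mathsf P_i(\tau\le m_i-y)\le\alpha_i+Cm_i/y^2$. Integrating over $y\in(0,m_i)$ yields $\mathsf E_i[(m_i-\tau)^+]\le\alpha_im_i+Cs_i$. ∎

The function $w$ in (4.4) is 1-Lipschitz, and $w\ge r_0\wedge r_1\to\infty$.

**Lemma B.2.** *(i) $u_i\equiv\inf_{t\ge m_i}w(t)$ is $i$-large.*

*(ii) Eventually, $g(t)\ge t+w(t)/3$ for all $t\ge0$. In particular, $k(r)<\infty$.*

*(iii) There is $\eta\in(0,1)$ such that eventually, for all $t\geq 0$ and both $i$,*

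$$w(t)<\eta(t-m_i)\quad\Longrightarrow\quad g(t)-m_i\le r_i\,e^{x_i(t)/2}.$$

*Proof.* (i) Let $j=1-i$ and $t\ge m_i$. If $m_j\ge m_i/2$, use $r_j+|t-m_j|\ge r_j$ and the hypothesis on $r_j$. Otherwise, $|t-m_j|\ge m_i/2$.

(ii) Fix $j$ and put $u=t-m_j$. If $u\le r_j/2$, then $g_j(t)-t\ge r_j-u\ge(r_j+|u|)/3$. Eventually $x_j(m_j+r_j/2)\ge1$. So if $u>r_j/2$, then (4.2) gives $x_j(t)\ge2u/r_j$, and $g_j(t)-t\ge r_j+u$.

(iii) Under (I) we have $w(t)\ge ct$, so the premise never holds for small $\eta$.

Under (II), put $u=t-m_i$ and $j=1-i$. The premise forces $r_j+|t-m_j|<\eta u$, and hence $m_j>m_i$. By Lemma 4.1(iii), for small $\eta$,

$$x_j(t)\le C\eta\,\big(u\wedge(u^2/m_i)\big)\le x_i(t)/4 .$$

Therefore

$$g_j(t)-m_i\le(u+|t-m_j|+r_j)\,e^{x_j(t)}\le2u\,e^{x_i(t)/4}.$$

The same lemma gives $2u\le Cs_i(1+x_i(t))$. Since $r_i\gg s_i$, this is eventually at most $r_ie^{x_i(t)/4}$. ∎

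**Proof of Theorem 4.1.** *The first inequality.* Fix $i$, and let $l$ be the first index with $t_l\ge m_i$. By Lemma B.2(i)–(ii), $n_k-m_i\ge((k-l)\vee1)\,\delta u_i$ for $l\le k\le K$. By (4.2),

$$x_i(n_k)\ge((k-l)\vee1)\,\xi_i,\qquad\text{where }\ \xi_i\equiv x_i(m_i+\delta u_i)\to\infty.\tag{B.2}$$

Hence $\sum_k\gamma_{i,k}=o(\alpha_{1-i})$. Also $w(N)\ge N-m_1$, so $x_1(n_K)\ge(1+\delta)b$. Lemma 4.2(i) then gives $\mathsf P_1(A^c_{1,K})=o(\beta)$. By (3.1), eventually $\tilde\chi\in\mathcal C(\alpha,\beta)$.

For $k\ge l$,

$$n_k-m_i\le(1+\delta)(t_k-m_i)+\delta r_i+1.\tag{B.3}$$

As $t_l\le g_i(t_{l-1})=m_i+r_i$, we get $n_l\le m_i+(1+2\delta)r_i+1$.

Put $\theta=1/(1+\delta\eta)\in(1/2,1)$. We claim that

$$t_{k+1}-m_i\le r_i\,e^{\theta x_i(n_k)},\qquad l\le k<K.$$

If $w(t_k)<\eta(t_k-m_i)$, this follows from Lemma B.2(iii). Otherwise $n_k-m_i\ge(1+\delta\eta)(t_k-m_i)$. Then $x_i(t_k)\le\theta x_i(n_k)$ by (4.2), and the claim follows from $t_{k+1}\le g_i(t_k)$.

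By the claim, (B.3) and Lemma 4.2(i), the $k$th summand in (3.2) is at most $2r_i\exp\{-(1-\theta-o(1))x_i(n_k)\}$. By (B.2), these terms add up to $o(r_i)$. Thus

$$\mathsf E_i[\tilde\tau]\le m_i+(1+2\delta+o(1))\,r_i.\tag{B.4}$$

Applying (B.4) to arbitrarily small fixed multiples of $r$, and using Lemma B.1, we obtain

$$\mathcal L_i=m_i+o(r_i).\tag{B.5}$$

The first inequality follows from (B.4) and (B.5).

*The second inequality.* Consider a test in $\mathcal C(\alpha,\beta)$ with looks $n_1<\dots<n_K$ and $R_i\le(1-\epsilon)r_i$ for both $i$. Now put $\delta=\epsilon/8$. All estimates below are uniform over such tests. By (B.5) and Lemma B.1, eventually

$$\mathsf E_i[(\tau-m_i)^+]\le(1-4\delta)r_i,\qquad i=0,1.\tag{B.6}$$

We first show that eventually, for every integer $n\geq 1$ with $t\equiv n+\delta w(n)<N$ and every $i$ with $g(t)=g_i(t)$,

$$\mathsf P_i(\tau>n)\ge(1-\delta)\,e^{-x_i(t)}.\tag{B.7}$$

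Suppose $n+\delta w(n)/2\le m_i$. Then $u_i\le w(m_i)\le w(n)+m_i-n\le3(m_i-n)/\delta$, and Lemma B.1 gives (B.7).

Suppose instead that $n+\delta w(n)/2>m_i$. Then $x_i(t)>0$ and $g(t)-m_i=r_ie^{x_i(t)}$, so the premise of Lemma B.2(iii) fails. Consequently

$$2w(n)\ge w(t)\ge\max\{u_i,\ \eta(t-m_i)\}.$$

Put $n'=\lceil n+3\delta w(n)/4\rceil$. Then

$$n'-m_i\ge\delta u_i/8,\qquad t-n'\ge\delta w(n)/5\ge\delta\eta(t-m_i)/10 .$$

Hence $x_i(n')\to\infty$ uniformly, and $x_i(n')\le(1-\delta\eta/10)\,x_i(t)$ by (4.2). Lemma 4.2(ii) with $\Gamma=\{\tau\le n',d=i\}$ gives

$$\mathsf P_i(\tau>n)+\alpha_i\ge e^{-(1+o(1))x_i(n')}\ge2e^{-x_i(t)} .$$

Since $\alpha_i=e^{-x_i(N)}\le e^{-x_i(t)}$, this proves (B.7).

Set $n_0=t_0'=0$, and $t_k'=n_k+\delta w(n_k)$ for $k\ge1$. Suppose that $k<K$ and $t'_k<N$. Choose $i$ with $g(t_k')=g_i(t'_k)$, and put $Y=r_ie^{x_i(t'_k)}\ge r_i$. By (B.6) and (B.7), or by $\mathsf P_i(\tau>0)=1$ when $k=0$,

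$$n_{k+1}-m_i\le\frac{1-4\delta}{1-\delta}\,Y .$$

We have $w(n_{k+1})\le r_i+|n_{k+1}-m_i|$, and $v\mapsto v+\delta|v|$ is increasing. Therefore

$$t'_{k+1}-m_i\le\Big(\frac{(1+\delta)(1-4\delta)}{1-\delta}+\delta\Big)Y\le Y,$$

that is, $t'_{k+1}\le g(t'_k)$.

If $K<k(r)$, induction and the monotonicity of $g$ give $t_k'\le t_k<N$ for all $k\le K$. Then (B.7) gives $\mathsf P_i(\tau>n_K)>0$ for some $i$, which is impossible. ∎

**Proof of Corollary 4.1.** Fix a small $\epsilon>0$. By (B.5), $\mathcal L_i\sim m_i$. By Lemma 4.1(i), $ct\le x_i(t)\le Ct$ for $t\ge(1+\epsilon)m_i$.

For attainability, take $r_0=(1+\epsilon)\nu-m_0$ and $r_1=\epsilon m_1$. It suffices to show that eventually $k(r)\le K$, because $\epsilon$ can then be sent to 0 slowly. Passing to subsequences, there are two cases.

If $a=O(b)$, then $g_i(t)\ge N$ for all $t\ge(1+\epsilon)m_i$. So $t_1\ge N\wedge(1+\epsilon)m_0$, then $t_2\ge N\wedge(1+\epsilon)m_1$, and $t_3=N$.

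If $a\gg b$, then $g_1\ge N$, so only $g_0$ matters. Suppose $t_K<N$. We have $x_0(t_1)\ge\log_{K-1}a$. If $x_0(t_k)\ge\log_{K-k}a$, then $t_{k+1}\ge r_0\log_{K-k-1}a$, and so $x_0(t_{k+1})\ge\log_{K-k-1}a$. By induction $t_K\ge r_0a\ge N$, a contradiction.

For the lower bound, suppose that $\mathsf E_0[\tau]\le(1-2\epsilon)\nu$ along a sequence. Then eventually $\nu\ge(1+\epsilon)m_0$, so $\nu=O(\log_{K-1}a)$. Take $r_0=(1-\epsilon)\nu-m_0$ and $r_1=2R_1+m_1$. These satisfy (I) and $R_i\le(1-\epsilon/2)r_i$, so $k(r)\le K$ by Theorem 4.1.

On the other hand, convexity gives $x_0(t_1)\le(1-\epsilon)\log_{K-1}a$. If $x_0(t_k)\le(1-\epsilon)\log_{K-k}a$, then

$$t_{k+1}\le\nu\,(\log_{K-k-1}a)^{1-\epsilon}\ll\log_{K-k-1}a,$$

so the same bound on $x_0$ holds for $k+1$. Hence $t_K\ll a$, and $t_K<N$, a contradiction. ∎

**Proof of Corollary 4.2.** Put $z_{i,j}=\rho_{i,j}/s_i$, which tends to infinity. Since $z_{0,0}\asymp a/\sqrt b$ and $z_{1,0}\asymp\sqrt b$, we have $z_{i,j}^2/2\sim\log z_{i,j-1}$ for $j\ge1$. Also $\rho_{i,j}\ll m_i$ for $j\ge1$, and $\alpha_im_i\to0$. Lemma 4.1(iii) therefore gives, for $j\ge1$ and fixed $\epsilon\in(0,1/2)$,

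$$r_i\ge s_i,\ \ t\ge m_i+(1+\epsilon)\rho_{i,j}\quad\Longrightarrow\quad g_i(t)-m_i\gg\rho_{i,j-1},\tag{B.8}$$

$$r_i\le\rho_{i,j},\ \ t\le m_i+(1-\epsilon)\rho_{i,j}\quad\Longrightarrow\quad g_i(t)-m_i\ll\rho_{i,j-1}.\tag{B.9}$$

(i) Let $l=K-1-j$ and $r=(1+\epsilon)(\rho_{0,j},\rho_{1,l})$. Since $N=O(\rho_{0,0})$, (B.8) gives $g_0(t)\ge N$ for all $t\ge m_0+(1+\epsilon)\rho_{0,1}$.

If $j\ge1$, then $t_1=m_0+r_0$. Applying (B.8) $j-1$ times, and recalling that $g_1>m_1$, shows that $t_j$ lies in that range. If $j=0$, then $t_1=m_1+r_1$. In both cases $t_{j+1}\ge N\wedge(m_1+r_1)$, and $l$ applications of (B.8) with $i=1$ give $t_K=N$. Apply Theorem 4.1 and let $\epsilon\to0$ slowly.

(ii) Suppose the claim fails along a sequence, with $2\epsilon$ in place of $\epsilon$. Let $j\le K-1$ be the least index with $R_0\ge(1-2\epsilon)\rho_{0,j}$, and let $j=K$ if there is none. We may assume that $j$ is constant.

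Take $r_0=(1-\epsilon)\rho_{0,j-1}$ if $j\ge1$, and $r_1=(1-\epsilon)\rho_{1,K-1-j}$ if $j<K$. In the excluded cases take $r_i=2R_i+m_i$. Then $R_i\le(1-\epsilon)r_i$ for both $i$, so $k(r)\le K$.

However, iterating (B.9) with $i=0$ gives $t_j<m_1$. If $j<K$, then $t_{j+1}\le m_1+r_1$, and iterating (B.9) with $i=1$ gives $t_K\le m_1+(1-\epsilon)\rho_{1,0}$. In all cases $t_K<N$, a contradiction. ∎

## Appendix C

In this appendix the hypotheses of Theorem 4.2 are in force, except in the last proof. We write $Q=Q(r)$, $S=S(r)$ and $\zeta_i\equiv(\sigma_i-m_i)/s_i$. For any fixed polynomial $q$ with nonnegative coefficients,

$$\log^*q(y,y')\le\log^*y+\log^*y'+O(1),\qquad y,y'\ge0,\tag{C.1}$$

because $q(y,y')\le e^{y\vee y'}$ once $y\vee y'$ is large.

**Lemma C.1.** *(i) Uniformly over $\mathcal C(\alpha,\beta)$, $\mathsf E_i[(\sigma_i-\tau)^+]\le C(1+\alpha_im_i)$. Consequently, $\mathsf E_i[\sigma_i]-o(r_i)\le\mathcal L_i\le\mathsf E_i[\sigma_i]$.*

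*(ii) Eventually, $\mathsf P_i(\zeta_i\le-z)\le C/z^3$ for all $z\ge1$. For every $\lambda>0$ there is $z_\lambda$ such that eventually $\mathsf P_i(\zeta_i>z)\le e^{-\lambda z}$ for all $z\ge z_\lambda$.*

*(iii) For fixed $M$, $\ \sup_{|z|\le M}|\mathsf P_i(\zeta_i\le z)-\Phi(z)|=O(1/s_i)$.*

*Proof.* By Markov's inequality and (4.1),

$$\mathsf P_i(\Lambda^i_{k+n}>-y_i\mid\mathcal F_k)\le Ce^{(\Lambda^i_k+y_i)/2-cn}.\tag{C.2}$$

(i) On $\{\tau=k\}$, take the minimum of (C.2) and 1, and sum over $n$. This gives

$$\mathsf E_i[(\sigma_i-\tau)^+]\le C+C\,\mathsf E_i[(\Lambda^i_\tau+y_i)^+].$$

We now use $v^+\le e^v$. The event $\{d=i\}$ contributes at most $e^{y_i}\mathsf P_{1-i}(d=i)\le2$ to the last expectation. Its complement contributes at most $\alpha_iy_i+\mathsf E_i[e^{\Lambda_\tau^i}]\le\alpha_iy_i+1$. The upper bound on $\mathcal L_i$ holds because the SPRT that stops at $\sigma_0\wedge\sigma_1$ belongs to $\mathcal C(\alpha,\beta)$.

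(ii) The first bound follows from (B.1) with $\Gamma=\{\sigma_i\le n\}$ and the third moment in (A3).

For the second, let $n=\lfloor m_i+zs_i\rfloor$, so that

$$\mathsf P_i(\zeta_i>z)\le\mathsf P_i\big(W_{i,n}>I_i(n-m_i)-\log2\big).$$

If the claim failed, it would fail along a sequence with $z\to\infty$ and either $n\sim m_i$ or $n\ge(1+c)m_i$. In the first case the logarithm of the right side is asymptotic to $-z^2/2$, by (A2). In the second it is at most $-cn\le-czs_i$, by (A1). Both are eventually below $-\lambda z$.

(iii) For $|z|\le M$ and the same $n$, (A3) gives $\mathsf P_i(\Lambda^i_n\le-y_i)=\Phi(z)+O(1/s_i)$. It also shows that $\Lambda^i_k$ falls in any interval of unit length with probability at most $C/\sqrt k$. Hence, by (C.2),

$$0\le\mathsf P_i(\sigma_i\le n)-\mathsf P_i(\Lambda_n^i\le-y_i)\le\sum_{k=1}^{n-1}\mathsf P_i(\Lambda^i_k\le-y_i<\Lambda^i_n)\le C\sum_{k=1}^{n-1}\frac{e^{-c(n-k)}}{\sqrt k}=O(1/s_i).\qquad∎$$

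**Lemma C.2.** *If $r'$ satisfies (II), then $k(r')\ge S(r')-O(1)$.*

*Proof.* Consider the recursion (4.3) and the numbers $D_i$ for $r'$. Let $v_i(t)=\max\{t-m_i,r'_i\}/s_i$, which tends to infinity uniformly in $t$. Since $x_i(t)\le Cv_i(t)^2$, eventually

$$v_i(t_{k+1})^3\le v_i(t_k)^3e^{3Cv_i(t_k)^2}\le e^{v_i(t_k)^3}.$$

So each step increases $\log^*(v_i^3)$ by at most 1.

Let $k_1$ be the first index with $t_{k_1}\ge m_0+D_0$. Between steps $0$ and $k_1$, $v_0$ goes from $r_0'/s_0$ to at least $D_0/s_0$. Between steps $k_1-1$ and $k(r')$, $v_1$ goes from $r_1'/s_1$ to at least $D_1/s_1$. Adding the two counts and using (C.1) proves the claim. ∎

**Proof of Theorem 4.2.** Fix a small $\epsilon>0$. Let $U_i=[m_i-Ms_i,m_i+Ms_i]$ and $\mu_i=\int_{U_i^c}\sqrt{f_i}$. By Lemma C.1(ii), we can fix $M\ge1$ so large that eventually

$$\mathsf E_i[\zeta_i^2;|\zeta_i|>M]\le\epsilon^2\qquad\text{and}\qquad\mu_i^2\le\epsilon^2s_i.\tag{C.3}$$

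Choose a set $G_0\subset U_0\cup U_1$ of $O(1)$ points that contains the endpoints of both intervals. We take it fine enough that $f_i$ varies by a factor at most $1+\epsilon$ between consecutive points in $U_i$.

If a function $\ell$ vanishes outside $U_i$ and has total variation $O(s_i)$, then Lemma C.1(iii) and integration by parts give

$$\mathsf E_i[\ell(\sigma_i)]=\int\ell f_i+O(1).\tag{C.4}$$

*The upper bound.* Let $\bar N=\lceil m_1+2D_1\rceil$. Then $D_1\gg s_1$ and $x_1(\bar N)\ge2b$. By Lemma 4.2(i) and (3.3), eventually $\hat\chi\in\mathcal C(\alpha,\beta)$ for every $G$.

Put $J=\lceil\epsilon(Q+S)\rceil$ and $Z_i=J\vee(\epsilon r_i/s_i)$. By (4.5), $s_i/J\le r_i/\epsilon$. Take a feasible $p$ with $\int p\le Q+1$. Let $G$ consist of $G_0$ and the following points:

- at most $Q+1$ points that split $\mathbb R$ into intervals $B$ with $\int_Bp\le1$;
- the points $m_i\pm s_iJ/j$, for $1\le j\le J$ and $i=0,1$;
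- the points $m_i+s_iz$ with $z\in\{Z_i,e^{Z_i},e^{e^{Z_i}},\dots\}$, keeping for $i=0$ only those that do not exceed $m_1+Z_1s_1$.

We bound $\mathsf E_i[\Delta(\sigma_i)]$ on four ranges of $z=\zeta_i$.

(a) $|z|\le M$. Let $B\subset U_i$ be an interval between consecutive points of $G$. By Cauchy–Schwarz, $|B|^2\le\int_B1/p$, so

$$\int_B\Delta f_i\le\frac{|B|^2}2\sup_Bf_i\le(1+\epsilon)\int_B\frac{f_i}{2p}.$$

Summing over $B$ and applying (C.4) to $\Delta1_{U_i}$, this range contributes at most $(1+\epsilon)r_i+O(1)$.

(b) $|z|>M$ and $z\le J$. The second group of points gives $\Delta\le2s_iz^2/J$. By (C.3), this range contributes at most $2\epsilon r_i$.

(c) $J<z\le Z_i$. If this range is nonempty, then $\Delta\le Z_is_i=\epsilon r_i$ on it.

(d) $z>Z_i$. The third group gives $\Delta\le s_ie^z$, unless $i=0$ and $m_0+zs_0=m_1+z's_1$ with $z'>Z_1$. In that case $\Delta\le s_1e^{z'}$. As $z's_1\le zs_0$, we have $s_1\le zs_0$ and $z'\le Cz$. So $\Delta\le s_ie^{Cz}$ in all cases. By Lemma C.1(ii), this range eventually contributes at most $s_ie^{-J}=o(r_i)$.

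By (3.4) and Lemma C.1(i), eventually $R_i\le(1+5\epsilon)r_i$.

It remains to count the looks. The third group has at most $\sum_i(\log^*(D_i'/s_i)-\log^*Z_i)^++2$ points below $\bar N$, where

$$D_1'=\bar N-m_1,\qquad D_0'=\min\{\bar N,m_1+Z_1s_1\}-m_0\le2D_0+1+Js_1 .$$

Since $D_0\ge m_1-m_0$, we have $s_1\le C(s_0+D_0)$. By (C.1), the count is at most $S+\log^*J+O(1)$. The total number of looks is therefore eventually at most

$$Q+4J+S+\log^*J+O(1)\le(1+5\epsilon)(Q+S).$$

Replacing $r$ by $r/(1+5\epsilon)$ multiplies $Q$ by $1+5\epsilon$ and changes $S$ by $O(1)$. As $\epsilon$ is arbitrary, $K^*(r)\lesssim Q+S$.

*The lower bound.* Consider a test in $\mathcal C(\alpha,\beta)$ with $R_i\le r_i$ for both $i$. Suppose it has $K_{\rm in}$ looks in $U\equiv U_0\cup U_1$ and $K_{\rm out}$ looks elsewhere. By Lemma C.1(i),

$$\mathsf E_i\big[(\tau-\sigma_i)^++\epsilon^{-1}(\sigma_i-\tau)^+\big]=\mathsf E_i[\tau-\sigma_i]+o(r_i)\le(1+o(1))r_i.\tag{C.5}$$

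The looks and $G_0$ divide $U$ into at most $K_{\rm in}+O(1)$ cells. On a cell $B=[v,v']$ put $\ell(t)=\min\{v'-t,(t-v)/\epsilon\}$, so that $\int_B\ell=|B|^2/(2+2\epsilon)$.

Since $\tau$ never lies in the interior of a cell, the variable on the left of (C.5) is at least $\ell(\sigma_i)1\{\sigma_i\in U_i\}$. By (C.4), eventually $\int_{U_i}\ell f_i\le(1+\epsilon)r_i$. Hence

$$\sum_{B\subset U_i}|B|\int_Bf_i\le(1+\epsilon)\sum_{B\subset U_i}|B|^2\inf_Bf_i\le2(1+\epsilon)^3r_i .$$

It follows that the positive function

$$p=\sum_B\frac{1_B}{|B|}+\sum_{i}\frac{\mu_i}{\epsilon r_i}\sqrt{f_i}\;1_{U_i^c}$$

satisfies $\int f_i/p\le2(1+\epsilon)^3r_i+\epsilon r_i\le2(1+\epsilon)^4r_i$ for both $i$. So $Q\le(1+\epsilon)^4\int p$. By (C.3) and (4.5), $\int p\le K_{\rm in}+\epsilon Q+O(1)$. Therefore

$$K_{\rm in}\ge\big((1+\epsilon)^{-4}-\epsilon\big)Q-O(1).\tag{C.6}$$

To bound $K_{\rm out}$, postpone each stop in $U_1$ to $\lceil\max U_1\rceil$ and each stop in $U_0\setminus U_1$ to $\lceil\max U_0\rceil$, keeping the decision. The new test belongs to $\mathcal C(\alpha,\beta)$ and has at most $K_{\rm out}+2$ looks. Its sample size is at most $\tau+C\sqrt\tau$.

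By Lemma C.1, $\mathsf E_i[\tau]\le2m_i+r_i$ eventually. By Jensen's inequality, the excesses of the new test are at most $r_i+C(s_i+\sqrt{r_i})$. This is eventually at most $r_i'/2$, where

$$r_i'\equiv4\big(r_i+(Q+S)s_i\big).$$

The pair $r'$ satisfies (II). Theorem 4.1, Lemma C.2 and (C.1) now give

$$K_{\rm out}+2\ge k(r')\ge S-2\log^*(Q+S)-O(1).$$

Adding this to (C.6) and letting $\epsilon\downarrow0$ shows that $K^*(r)\gtrsim Q+S$. ∎

**Proof of Corollary 4.3.** (i) Here $D_0/s_0\asymp a/\sqrt b$, which lies between $c\sqrt a$ and $a$, while $D_1/s_1\asymp\sqrt b$. So $S(r)=\log^*a+\log^*b+O(1)\to\infty$. Also $Q(r)\sim Q_0+Q_1$, and Theorem 4.2 applies.

(ii) Both $\alpha_im_i$ are bounded. For $1\ll\rho\le a^{1/4}$, Theorem 4.2 and (4.5) give $K^*(\rho,\rho)\asymp\sqrt a/\rho$.

If $K/\sqrt a\to0$ along a subsequence, let $\rho\to\infty$ so slowly that $K<K^*(\rho,\rho)$ along it. Then every $K$-stage test has $R_0\vee R_1>\rho$ there.

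If $K\ge c\sqrt a$, then eventually $K\ge K^*(\rho,\rho)$ for every such $\rho$, however slowly it diverges. The infimum of $R_0\vee R_1$ over $K$-stage tests in $\mathcal C(\alpha,\beta)$ is therefore bounded. ∎
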